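# A Short Proof of the Approximation Guarantee for Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling maximizes a monotone submodular function under a cardinality constraint in logarithmically many rounds of parallel queries. Balkanski and Singer proved that on functions of curvature $\kappa<1$ its approximation ratio can be made arbitrarily close to $\max(1-\kappa,1/2)$. We give a short, self-contained proof of their theorem, for the same algorithm, thresholds and number of rounds. It rests on two elementary inequalities about a random set. It needs no classification of the optimal elements, no inductive invariant and no concentration inequality, and it shows that the $1/2$ guarantee does not depend on curvature. One further coupling reduces the number of rounds needed for a $1/2-\epsilon$ approximation to $O(\epsilon^{-1}\log n)$.

## 1. Introduction

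Objectives that reward coverage or diversity are common in machine learning, and they are often monotone and submodular. When at most $k$ of $n$ elements may be chosen, the greedy algorithm obtains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). Each of its $k$ choices must wait for the previous one, so it is hard to parallelize.

*Adaptivity* measures this obstacle by counting the batches of function evaluations that must be made one after another. Balkanski & Singer (2018a) showed that $O(\log n)$ batches suffice for a ratio close to $1/3$, using a method they named adaptive sampling. They then analyzed a variant on functions of curvature $\kappa$. Their main theorem (Balkanski & Singer, 2018b, Theorem 1) gives, with high probability and in $\log_{1+\epsilon}n+r$ rounds, the ratio

$$
\max\left(1-\kappa,\ \ \frac12-\frac{3\epsilon}{2}-\frac{\log_{1+\epsilon}n}{(1-\kappa)\,\epsilon\, r}\right). \tag{1}
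$$

Their proof orders the optimal elements and separates them into good and bad ones. It counts the good elements discarded in a round by comparing two bounds on their value. It then uses curvature to convert marginal values into absolute ones. For a sequential threshold algorithm, by contrast, the ratio $1/2$ follows from one observation: either the solution fills up with valuable elements, or everything left out is cheap.

*Can adaptive sampling be analyzed as directly as its sequential counterpart?*

It can. The only extra cost is the value of one random block for each round that discards elements. We show:

- The ratio $\max\left(1-\kappa,\ \frac12-\epsilon-\frac{\log_{1+\epsilon}n}{2r}\right)$ in $\log_{1+\epsilon}n+r$ rounds, which implies (1).
- By an optional refinement, the ratio $1/2-\epsilon$ in $O(\epsilon^{-1}\log n)$ rounds for every curvature. The bound derived from (1) is $O\big((1-\kappa)^{-1}\epsilon^{-3}\log n\big)$ rounds.
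- An additive example on which the constant $1/2$ is tight for this algorithm.

The closest earlier argument is that of Ene & Nguyen (2019), who charge discarded value to random blocks in a multi-phase algorithm. That idea is not new here. Section 5 gives the source of each ingredient.

**Paper organization.** Section 2 fixes notation. Section 3 states the algorithm, proves the main theorem in Section 3.1, and refines it in Section 3.2. Section 4 contains the example, and Section 5 discusses related work. Appendix A implements the algorithm with value queries alone.

## 2. Preliminaries

Let $|N|=n$, let $f:2^N\to\mathbb R_+$, and write $f_X(A)=f(X\cup A)-f(X)$ for the *gain* of $A$ over $X$. We identify an element with its singleton. Throughout, $f$ is monotone and submodular. Gains are therefore nonnegative, and for all $A,B$ and all $X\subseteq Y$,

$$
f_Y(A)\le f_X(A),\qquad f_X(A\cup B)\le f_X(A)+f_X(B). \tag{2}
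$$

The function has *curvature* $\kappa$ if $f_X(a)\ge(1-\kappa)f(a)$ whenever $a\notin X$.

Let $O$ be a set of size $k$ with the largest value, and let $\mathtt{OPT}=f(O)$. We exclude trivial cases by assuming $1\le k<n$ and $\mathtt{OPT}>0$.

An algorithm is *$t$-adaptive* if its queries form $t$ batches of polynomial size, each chosen using only the answers to earlier batches.

## 3. The Algorithm

**Description of the algorithm.** Algorithm 1 is that of Balkanski & Singer (2018b). It keeps a partial solution $X$ and a disjoint set $S$ of candidates. As in the original, $b=k/r$ is an integer. We call a $b$-element subset of $S$ a *block*. For a uniformly random block $R$, define the *mean gain* and the *weight* of a candidate $a$ by

$$
G=\mathbb E\,f_X(R),\qquad w(a)=\mathbb E\,f_{X\cup(R\setminus a)}(a).
$$

For $A\subseteq S$, write $w(A)=\sum_{a\in A}w(a)$.

> **Algorithm 1** ADAPTIVE-SAMPLING$(\Delta,\alpha,m,r)$
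>
> 1. Set $X\leftarrow\emptyset$ and $S\leftarrow N$.
> 2. While $|X|<k$ and $|X\cup S|>k$:
>    - Draw $m$ independent uniform blocks. Let $M$ be the block of the $b$ candidates with largest $f_X(a)$.
>    - Among these $m+1$ blocks, let $B$ have the largest gain over $X$.
>    - If $f_X(B)\ge\alpha\,\mathtt{OPT}/r$, *add*: move $B$ from $S$ to $X$.
>    - Otherwise, *discard*: delete $\{a\in S: w(a)<\Delta\}$ from $S$.
> 3. Return $X$ if $|X|=k$, and $X\cup S$ otherwise.

The output has at most $k$ elements. Each pass through the loop begins with $|S|>k-|X|\ge b$, so blocks exist and $|S|\ge2$.

We use the conventions of the original theorem: $\mathtt{OPT}$ and the weights are available exactly, and a pass through the loop counts as a *round*. Appendix A dispenses with these conventions.

### 3.1. The main theorem

The first lemma says that when $G$ is small, low-weight candidates are jointly worth little and the average weight is low.

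**Lemma 1.** *At the start of any round, for every $A\subseteq S$,*

$$
\text{(a)}\quad f_X(A)\le G+w(A),\qquad\qquad \text{(b)}\quad w(S)\le |S|\,G/b .
$$

*Proof.* For (a), monotonicity and (2) give, for every block $R$,

$$
f_X(A)\le f_X(R)+f_{X\cup R}(A)\le f_X(R)+\sum_{a\in A}f_{X\cup (R\setminus a)}(a).
$$

Now take expectations.

For (b), list $S$ in uniformly random order, and let $g_j$ be the expected gain of the $j$th element over $X$ and the elements before it. By symmetry and (2), $g_1\ge g_2\ge\cdots$. Take $R$ to be the first $b$ elements. Then $G=g_1+\dots+g_b\ge b\,g_b$. In $w(S)=\mathbb E\sum_{a\in S}f_{X\cup(R\setminus a)}(a)$, each of the first $b$ positions contributes $g_b$ and each later position contributes $g_{b+1}$. Hence $w(S)\le|S|\,g_b\le|S|\,G/b$. ∎

The term $1-\kappa$ in (1) comes from a separate one-round run, exactly as in Lemma 2 of Balkanski & Singer (2018b). Section 4 shows that this second run is necessary. It is our only use of curvature.

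**Lemma 2.** *If $f$ has curvature $\kappa$, then with $r=1$ and $\alpha=1-\kappa$ the algorithm stops after one round with value at least $(1-\kappa)\mathtt{OPT}$.*

*Proof.* The block $M$ consists of the $k$ best singletons, so

$$
f_\emptyset(M)\ge(1-\kappa)\sum_{a\in M}f(a)\ge(1-\kappa)\sum_{a\in O}f(a)\ge(1-\kappa)\mathtt{OPT}.
$$

The first round therefore adds a block of $k$ elements with at least this gain. ∎

For the main run, fix $0<\epsilon\le1/3$ and $0<\delta<1$, and set

$$
L=\log_{1+\epsilon}n,\qquad \alpha=\frac12-\epsilon,\qquad \Delta=\frac{(1+\epsilon)\mathtt{OPT}}{2k},\qquad m\ge\frac r\epsilon\ln\frac{r+L}{\delta}. \tag{3}
$$

**Theorem 1.** *Let $f$ be monotone and submodular. With probability at least $1-\delta$,* ADAPTIVE-SAMPLING *with parameters (3) stops within $r+L$ rounds and returns a set of value at least*

$$
\left(\frac12-\epsilon-\frac{L}{2r}\right)\mathtt{OPT}.
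$$

*If $f$ has curvature $\kappa$, performing the run of Lemma 2 in parallel and keeping the better output gives the ratio $\max\left(1-\kappa,\ \frac12-\epsilon-\frac L{2r}\right)$.*

*Proof.* Call a round *unlucky* if it discards although $G>\mathtt{OPT}/(2r)$.

*Rounds.* Consider a discarding round that is not unlucky. By Lemma 1(b), its set $S'$ of survivors satisfies

$$
|S'|\,\Delta\le w(S)\le |S|\,\frac{\mathtt{OPT}}{2k},\qquad\text{so}\qquad |S'|\le\frac{|S|}{1+\epsilon}.
$$

Suppose round $t$ takes place and no earlier round was unlucky. It begins with $|S|\ge2>(1+\epsilon)^2$ and $|X|<k$. So at most $L-2$ earlier rounds discarded and at most $r-1$ added, which gives $t\le r+L-2$.

*Probability.* Condition on the history before a round in which $G>\mathtt{OPT}/(2r)$. Let $p$ be the probability that a uniform block has gain at least $\alpha\,\mathtt{OPT}/r$. No block has gain above $\mathtt{OPT}$, so $G\le\alpha\,\mathtt{OPT}/r+p\,\mathtt{OPT}$, and hence $p>\epsilon/r$. The round thus discards with probability at most $e^{-m\epsilon/r}\le\delta/(r+L)$.

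The first unlucky round, if there is one, has index at most $r+L$. By a union bound, with probability at least $1-\delta$ there is none. Fix such an execution. It has at most $r+L-2$ rounds, of which at most $L$ discard.

*Value.* If the algorithm ends with $|X|=k$, it has added $r$ blocks, and $f(X)\ge\alpha\,\mathtt{OPT}$.

Otherwise its output $T=X\cup S$ contains every element that was not discarded. Let $X_i\subseteq T$ be the partial solution in the $i$th discarding round, and let $A_i$ be the set of elements of $O$ discarded in that round. The sets $A_i$ partition $O\setminus T$. By (2) and Lemma 1(a),

$$
\mathtt{OPT}-f(T)\ \le\ \sum_i f_{X_i}(A_i)\ \le\ \sum_i\left(\frac{\mathtt{OPT}}{2r}+|A_i|\,\Delta\right)\ \le\ \left(\frac{L}{2r}+\frac{1+\epsilon}{2}\right)\mathtt{OPT}.
$$

Both cases give the stated value. The last assertion follows from Lemma 2. ∎

**Recovering the original statement.** The thresholds $\alpha$ and $\Delta$ in (3) are the original ones. The original sample size $(r/\epsilon)^2\log(2L/\delta)$ satisfies (3), because $L\ge1$ gives $(2L/\delta)^r\ge 2rL/\delta\ge(r+L)/\delta$. Our ratio is at least (1), because $(1-\kappa)\epsilon\le2$. For $\epsilon>1/3$ the second term of (1) is negative, and Lemma 2 suffices. This proves (1) for every $\epsilon>0$.

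### 3.2. Tradeoff between approximation and rounds

The proof of the main theorem is complete. It pays for a whole block in every discarding round, even when $S$ barely changes. If the blocks used in the analysis come from one common random order, consecutive blocks overlap and only their new elements need to be paid for. This saves a factor of order $1/\epsilon$.

**Theorem 2.** *Let $f$ be monotone and submodular, and use parameters (3) with $r\ge(1+\ln n)/\epsilon$. With probability at least $1-\delta$,* ADAPTIVE-SAMPLING *obtains a $1/2-\epsilon$ approximation within $r+L$ rounds. For $r=\Theta(\epsilon^{-1}\log n)$, this is $O(\epsilon^{-1}\log n)$ rounds.*

*Proof.* Fix an execution with no unlucky round. Only the case of output $T=X\cup S$ needs attention. Let $S_1\supseteq\dots\supseteq S_d$ be the candidate sets at the start of the discarding rounds, and let $X_i$ be as above.

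Draw a fresh uniform order of $N$. Let $R_i$ be the first $b$ elements of $S_i$, so that $R_i$ is a uniform block of $S_i$, and let $Z=\bigcup_iR_i$. If $o$ was discarded in the $i$th discarding round, then $\mathbb E f_{T\cup Z}(o)\le\mathbb E f_{X_i\cup(R_i\setminus o)}(o)<\Delta$. Therefore

$$
\mathtt{OPT}-f(T)\le\mathbb E f_T(Z)+\sum_{o\in O\setminus T}\mathbb E f_{T\cup Z}(o)\le \mathbb E f_T(Z)+\frac{1+\epsilon}{2}\,\mathtt{OPT}. \tag{4}
$$

Put $P_1=\emptyset$, and $P_i=R_{i-1}\cap S_i$ for $i\ge2$. Adding $R_1,\dots,R_d$ in turn and using (2) gives

$$
f_T(Z)\le\sum_{i=1}^d f_{X_i\cup P_i}(R_i).
$$

The set $P_i$ is an initial segment of $S_i$ of length at most $b$. For $i\ge 2$, its length depends only on which positions $S_i$ occupies within $S_{i-1}$, so it is independent of the order within $S_i$. Given $|P_i|=j$, the $i$th summand therefore has mean

$$
g_{j+1}+\dots+g_b\le\left(1-\frac jb\right)G\le\left(1-\frac jb\right)\frac{\mathtt{OPT}}{2r},
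$$

where $G$ and $g_1\ge g_2\ge\cdots$ are the quantities of Lemma 1 for that round. For $i\ge2$ we have $\mathbb E|P_i|=b\,|S_i|/|S_{i-1}|$. Using $1-x\le\ln(1/x)$,

$$
\mathbb E f_T(Z)\le\frac{\mathtt{OPT}}{2r}\left(1+\sum_{i=2}^d\ln\frac{|S_{i-1}|}{|S_i|}\right)\le\frac{1+\ln n}{2r}\,\mathtt{OPT}\le\frac\epsilon2\,\mathtt{OPT}.
$$

Substituting into (4) completes the proof. ∎

## 4. Tightness

The run with parameters (3) can lose about half of the optimum even when $\kappa=0$.

**Proposition 1.** *For $r\ge2$, there are additive functions on which the ratio of this run is arbitrarily close to $1/2+\epsilon+\alpha/r$.*

*Proof.* Choose $V>k/\alpha$. Give one element the value $V-k+1$ and every other element the value $1$, so that $\mathtt{OPT}=V$. The first round adds a block containing the large element, with gain $V-k+b\ge V/r$.

In the second round, every block has gain $b<\alpha V/r$ and every candidate has weight $1<\Delta$, so all candidates are discarded. The ratio is $1-(k-b)/V$. As $V$ decreases to $k/\alpha$, this tends to $1/2+\epsilon+\alpha/r$. ∎

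Theorem 2 is thus tight up to $O(\epsilon)$. Since $1/2+\epsilon+\alpha/r<1$, the example also shows that the maximum in (1) must be read as the better of two runs.

## 5. Related Work

**The original analysis.** Lemma 1(a) appears inside the proof of Lemma 1 of Balkanski & Singer (2018b). There it is applied only to good optimal elements, as one side of a counting argument. Applying it to all discarded optimal elements removes the partition, the count and the curvature conversion together. What remains is the folklore analysis of the threshold $\mathtt{OPT}/(2k)$; see Badanidiyuru et al. (2014) and Liu & Vondrák (2019, Lemma 1). The geometric decrease of the candidate set goes back to Balkanski & Singer (2018a). We do not revisit the results on homogeneity or the lower bound in Balkanski & Singer (2018b).

**Sampling and filtering.** Ene & Nguyen (2019) obtain $1-1/e-\epsilon$ with a related algorithm that resets its threshold and candidates in phases. Each estimate in our proof of Theorem 1 has a counterpart in their work:

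- Their Claim 9 charges discarded optimal value to random blocks, without curvature, through an inductive invariant. We use a single sum at termination.
- Their Claim 6 is essentially Lemma 1(b), proved by conditioning on membership in the block and coupling two conditional distributions. We read it off the sequence $g_j$.
- Their Lemma 4 is the averaging argument that we use to bound $p$.

Their phases, batches of estimates and Chernoff bounds buy a better ratio and fewer queries, and are not needed for (1). The decrease of gains along a random order is standard; compare Fahrbach et al. (2019, Lemma 3.4).

Balkanski et al. (2019) also obtain $1-1/e-\epsilon$. Their analysis selects a subset of optimal elements by their gain over a union of random blocks. Theorem 2 borrows that union and couples its blocks through a common order, as is done in bottom-$k$ sampling (Cohen & Kaplan, 2007). We are not aware of an earlier use of this coupling to bound the loss from discarding.

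**Other low-adaptivity algorithms.** Fahrbach et al. (2019), Chekuri & Quanrud (2019) and Chen et al. (2021) reach $1-1/e-\epsilon$ by choosing the step size from the data. The first two already spend only $O(\epsilon^{-1}\log n)$ rounds per threshold. Theorem 2 shows that fixed-size blocks attain the same rate. These works analyze different algorithms and give no guarantee for Algorithm 1.

## References

Statement numbers refer to the arXiv versions where one is listed.

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., and Krause, A. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

Balkanski, E. and Singer, Y. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018a.

Balkanski, E. and Singer, Y. Approximation guarantees for adaptive sampling. In *ICML*, PMLR 80:384–393, 2018b.

Balkanski, E., Rubinstein, A., and Singer, Y. An exponential speedup in parallel running time for submodular maximization without loss in approximation. In *SODA*, 2019. arXiv:1804.06355.

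Chekuri, C. and Quanrud, K. Submodular function maximization in parallel via the multilinear relaxation. In *SODA*, 2019. arXiv:1807.08678.

Chen, Y., Dey, T., and Kuhnle, A. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. In *NeurIPS*, 2021. arXiv:2111.07917.

Cohen, E. and Kaplan, H. Summarizing data using bottom-k sketches. In *PODC*, 2007.

Ene, A. and Nguyen, H. L. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. In *SODA*, 2019. arXiv:1804.05379.

Fahrbach, M., Mirrokni, V., and Zadimoghaddam, M. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. In *SODA*, 2019. arXiv:1807.07889.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Liu, P. and Vondrák, J. Submodular optimization in the MapReduce model. In *SOSA*, 2019. arXiv:1810.01489.

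Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

## Appendix A. The Full Algorithm

The usual devices of guessing $\mathtt{OPT}$ and estimating the weights fit within the slack between Theorem 1 and (1). Here, and only here, we use the inequality of Hoeffding (1963): the average of $q$ independent variables with values in $[0,v]$ deviates from its mean by more than $\eta$ with probability at most $2e^{-2q\eta^2/v^2}$.

**Proposition 2.** *For $0<\epsilon\le1/3$, there is an $(r+L)$-adaptive implementation that uses only value queries and, with probability at least $1-2\delta$, obtains the ratio*

$$
\max\left(1-\kappa,\ \frac12-\frac{3\epsilon}2-\frac L{2r}\right).
$$

*Proof. Guesses.* The first batch queries $f(\emptyset)$ and all singletons. With $u=\max_af(a)$, we have $u\le\mathtt{OPT}\le ku$. For each integer $j\ge0$ with $v=(1+\epsilon)^ju\le ku$, run in parallel a copy of the algorithm with $v$ in place of $\mathtt{OPT}$, including in $\Delta$. Use twice the sample size required in (3). A copy still unfinished after $\lfloor r+L-2\rfloor$ rounds stops and returns $X$. Some copy has $v\le\mathtt{OPT}\le(1+\epsilon)v$, and we analyze that one.

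*Estimates.* Let $\eta=\epsilon v/(2k)$. Estimate each weight from

$$
q=\left\lceil 2k^2\epsilon^{-2}\ln\frac{2n(r+L)}{\delta}\right\rceil
$$

fresh blocks, and discard the candidates whose estimate is below $\Delta+\eta$. The sampled gains lie in $[0,u]\subseteq[0,v]$. By Hoeffding's inequality and a union bound, all estimates in this copy are within $\eta$ with probability at least $1-\delta$. Survivors then have weight at least $\Delta$, and discarded elements have weight below $\Delta+2\eta=(1+3\epsilon)v/(2k)$.

*Guarantee.* Follow the proof of Theorem 1, calling a discarding round unlucky if $G>v/(2r)$. Block gains are at most $2v$, so now $p>\epsilon/(2r)$. The doubled sample size keeps the probability of any unlucky round at most $\delta$. When no round is unlucky and all estimates are accurate, the count of rounds is unchanged, so the copy finishes in time. Its value is at least

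$$
\min\left(\alpha v,\ \ \mathtt{OPT}-\frac{Lv}{2r}-\frac{(1+3\epsilon)v}{2}\right)\ge\left(\frac12-\frac{3\epsilon}2-\frac L{2r}\right)\mathtt{OPT}.
$$

*Batches.* Suppose $f(X)$ and all values $f(X\cup a)$ are known when a round begins, as they are after the first batch. Then $M$ is already determined. One batch makes the queries for the estimates, together with $f(X\cup B)$ and $f(X\cup B\cup a)$ for all $a\in S$ and each of the $m+1$ competing blocks $B$. This decides the round and supplies the values needed to begin the next one.

A final batch evaluates the outputs of all copies and the set of the $k$ best singletons, and the best of these sets is returned. The computation in Lemma 2 gives the term $1-\kappa$. There are at most $1+(r+L-2)+1=r+L$ batches, each of size polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. ∎
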